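# Inferring Finite Automata with Stochastic Output Functions in a Nearly Optimal Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that moves reliably but perceives unreliably can map its environment if it is given a distinguishing sequence. Dean et al. (1995) proved this for automata with at most $m$ states and $k$ actions, a sequence of length $L$, and observations that are correct with probability at least $1/2+\epsilon$. Their procedure uses no reset and takes $\tilde O(km^4L/\epsilon^4)$ steps.

We determine, up to logarithmic factors, how many steps the problem requires. We show that $\tilde O(km(m+L)/\epsilon^2)$ steps suffice and that $\Omega(km(m+L)/\epsilon^2)$ are necessary, even with a reset. The procedure that attains this bound uses exponential computation. We also give a polynomial-time procedure that takes $\tilde O(km^2L/\epsilon^2)$ steps, which is nearly optimal for short sequences.

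Both procedures also work with adaptive distinguishing sequences, which the earlier method could not use.

**Keywords:** Automata inference, noisy outputs, adaptive distinguishing sequences, map learning, lower bounds

## 1. Introduction

A robot mapping a building finds that different places look alike and that the same place looks different on different visits. It can correct its observations by repeating them, but only if it can return to the place where it made them. To know that it has returned, it must rely on those same unreliable observations.

Dean et al. (1995) resolved this difficulty for environments modeled by a deterministic finite automaton with a known distinguishing sequence. Their robot repeats the sequence until its walk becomes periodic, estimates the period, and so learns where it is. This localization is expensive, and it is repeated for every sample of every transition.

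We ask how much walking is really needed. Let $n\le m$ be the true number of states. The following table compares the bounds.¹

| Result | Sequence | Steps | Computation |
|---|---|---|---|
| Dean et al. | preset | $\tilde O(kn^2m^2L/\epsilon^4)$ | polynomial |
| Theorem 1 | preset | $\tilde O\big(knmL+kn(n+L\sqrt{m\min\{m,L\}})/\epsilon^2\big)$ | polynomial |
| Theorem 1 | adaptive, $\lambda$ leaves | $\tilde O(knm\lambda L/\epsilon^2)$ | polynomial |
| Theorem 2 | preset or adaptive | $\tilde O(km(m+L)/\epsilon^2)$ | exponential |
| Theorem 3 | preset | $\Omega(km(m+L)/\epsilon^2)$ | unrestricted |

Our polynomial-time procedure localizes once for a whole series of samples, and then shortens the word it has to repeat. Our nearly optimal procedure does not insist on knowing where it is. It tests closed walks of increasing length. A test can be fooled, but only if the robot mispredicts a number of outputs proportional to the length of the test. The total number of mispredictions is bounded, so a sufficiently long test cannot be fooled.

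## 2. Preliminaries

The environment is an automaton $M=(Q,B,Y,\zeta,q_0,\gamma)$ with states $Q$, actions $B$, outputs $Y$, transition function $\zeta$, initial state $q_0$, and output function $\gamma$. Its transition graph is strongly connected. We put $n=|Q|$ and $k=|B|$. The robot knows $B$, $Y$, and a bound $m\ge\max\{n,2\}$.

In one *step*, the robot observes its current state and then takes an action. For a word $w\in B^*$, let $qw$ be the state reached from $q$. Let $q[w]$ be the string of true outputs of the $|w|$ states from which the actions are taken. With this convention, consecutive words share no observations.

An *adaptive distinguishing sequence* of length $L\ge1$ is a rooted tree of depth at most $\ell=L+1$. Its edges carry outputs, distinct among siblings, and each node other than the root carries an action. To run it without noise, one follows the edge labeled by the current output, takes the action at the node reached, and continues. The action at a leaf is only padding.

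We require that every state lead to a leaf, called its *signature*, and that distinct states have distinct signatures. We identify a leaf $p$ with the string of outputs on its branch, and write $s_p$ for the word of actions on that branch. Induction along the branch gives

$$q[s_p]=p\quad\text{if and only if}\quad q\text{ has signature }p. \tag{1}$$

We name the states of $M$ by their signatures. A *preset* distinguishing sequence $s$ is the special case in which every $s_p$ is $s$ followed by one fixed action. In that case the tree is not written out.

A word $h$ is *homing* if $q[h]=q'[h]$ implies $qh=q'h$. A padded preset distinguishing sequence is homing.

## 3. Uncertainty in observation

We use the noise model of Dean et al. Each state has its own unknown distribution on $Y$, and each visit produces an independent sample from it. The true output has probability at least $1/2+\epsilon$, where $\epsilon>0$ is known. There is no reset and no source of counterexamples. The robot *learns* $M$ if it outputs the transition and output functions, up to renaming states, together with its current state.

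Without noise, a distinguishing sequence suffices for efficient learning (Rivest & Schapire, 1993). Dean et al. show that merely knowing that one exists does not suffice. They also point out that their procedures cannot directly use an adaptive sequence, whose next action depends on observations that may be wrong. Adaptive sequences are attractive because length $O(n^2)$ suffices whenever one exists. A preset sequence may be exponentially long or may fail to exist (Lee & Yannakakis, 1994).

We allow failure probability $\delta\le1/3$. The notation $\tilde O$ hides factors polylogarithmic in $k,m,L,|Y|,1/\delta$ and, where it appears, $\lambda$. Throughout,

$$t=\left\lceil \frac{c_0}{\epsilon^2}\ln\frac{2kmL|Y|}{\delta}\right\rceil$$

for a sufficiently large absolute constant $c_0$. A *vote* is the most frequent of $t$ observations. If all are made in the same state, Hoeffding's inequality shows that the vote is wrong with probability at most $e^{-2\epsilon^2t}$.

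## 4. Learning algorithms

Sections 4.1 and 4.2 develop the polynomial-time procedure. Section 4.3, which is independent of them, gives the nearly optimal one. Section 4.4 proves the lower bound.

### 4.1. The localization procedure

Fix a homing word $h$ of length $a$. Like Dean et al., we repeat $h$ until the walk is periodic. We then compare records of observations with one another, which can take fewer trials than recovering the true outputs.

*4.1.1. Comparing records.* A *record of width $J$* is an array in which each row holds the observations from one execution of $h^J$.

**Lemma 1.** *For $J\ge1$ and $0<\eta<1/2$, there are a number*

$$r_J=O\Big(\big(1+\epsilon^{-2}\min\{1,\sqrt{a/J}\}\big)\log(a/\eta)\Big)$$

*and a polynomial-time test with the following property. Given two records of width $J$, each with $r_J$ rows and with all observations independent, the test, with probability at least $1-\eta$,*

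*(i) accepts if corresponding rows start in the same state;*

*(ii) rejects if all rows of one record start in $x$, all rows of the other start in $x'$, and $xh^J\ne x'h^J$.*

**Proof.** First consider $c$ columns, and suppose that in case (ii) the true outputs differ in at least $e\ge1$ of them. Put $\Delta=4e\epsilon^2$ and $\nu=\lceil128\sqrt c/\Delta\rceil$.

Encode each observation by its indicator vector in $\mathbb R^Y$, and subtract corresponding rows of the two records. Let $U$ be the average of $\nu$ such differences and $V$ the average of another $\nu$. These vectors are independent and have a common mean $\mu$. In case (i), $\mu=0$. In case (ii), each of the $e$ columns contributes a coordinate of magnitude at least $2\epsilon$, so $\|\mu\|^2\ge\Delta$.

The covariance matrices $\Sigma_U,\Sigma_V$ are block diagonal, with one block of trace at most $2/\nu$ for each column. Hence $\langle U,V\rangle$ has mean $\|\mu\|^2$ and variance

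$$\mu^{\mathsf T}(\Sigma_U+\Sigma_V)\mu+\operatorname{tr}(\Sigma_U\Sigma_V)\le\frac{4\|\mu\|^2}{\nu}+\frac{4c}{\nu^2}.$$

Accept if $\langle U,V\rangle<\Delta/2$. By Chebyshev's inequality, the error probability in either case is at most $16/(\nu\Delta)+16c/(\nu\Delta)^2<1/4$. A majority of $O(\log(a/\eta))$ repetitions on new rows reduces it to $\eta/a$.

In case (ii), the two runs are in different states after each of the $J$ executions of $h$. Since $h$ is homing, their true outputs differ somewhere in every execution. If $J\ge a$, apply the test with $c=Ja$ and $e=J$. If $J<a$, apply it with $c=e=1$ to each of the first $a$ columns, and reject if any application rejects. □

*4.1.2. Required number of trials.* A record of width at most $m$ uses at most

$$N=\max_{J\le m}Jr_J=O\Big(\big(m+\epsilon^{-2}\sqrt{m\min\{m,a\}}\big)\log(a/\eta)\Big) \tag{2}$$

executions of $h$. For now, assume that every comparison behaves as Lemma 1 prescribes. We bound the probability of an exception in Section 4.2.2.

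*4.1.3. The* LOCATE *algorithm.* An *anchor* is a name for a definite state, whose signature may still be unknown. LOCATE keeps one anchor on each cycle of the map $q\mapsto qh$ that it has met. With it are stored the period $\pi$ of the cycle and a record of width $\pi$ whose rows start at the anchor. From an unknown state $x$, it proceeds as follows.

1. Execute $h^m$. The states $x_i=xh^{m+i}$ now have some least period $\pi\le m$.
2. Execute $h^{2N+2m}$ and save the observations.
3. For each integer $\sigma$ with $N\le\sigma<N+2m$, and each $J\le m$, cut the runs starting at $x_0$ and $x_\sigma$ into $r_J$ consecutive rows of width $J$ and compare them. Accept $\sigma$ if all $m$ comparisons accept. Take $\pi$ to be the difference between the first two accepted values.
4. For each $j<\pi$, compare the record of width $\pi$ starting at $x_j$ with those of all earlier cycle anchors of period $\pi$. If a comparison accepts, identify $x_j$ with that anchor. Otherwise make $x_0$ a new anchor and put $j=0$.
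5. Execute $h$ fewer than $\pi$ more times to reach $x_j$. Return its anchor and $d=m+j$.

In Step 3, a multiple of $\pi$ is accepted by (i). Any other $\sigma$ is rejected at $J=\pi$ by (ii). In Step 4, $h^\pi$ fixes both states being compared, so the test accepts exactly when they are equal. Thus $m\le d<2m$, the robot ends at the anchor $xh^d$, and there are at most $n$ cycle anchors. LOCATE executes $h$ a total of $O(N)$ times.

### 4.2. The map learning procedure

A *place* is an anchor or a signature already found. An *experiment* $(X,w)$ determines $X[w]$ for a place $X$. It consists of *passes*, each of which starts at $X$ and ends at a known anchor. The robot may not yet know how to return to $X$, so passes of different experiments are interleaved.

Writing $x=Xw$, an experiment runs as follows.

1. In the first pass, execute $w$ and then LOCATE. This gives a number $d$ for which $xh^d$ is an anchor.
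2. For each power of two $J\le m$, in decreasing order:
   - Make $r_J$ passes that execute $wh^d$, and record the first $J$ executions of $h$ in each.
   - Compare this record with the record stored with each *$J$-anchor*.
   - If a comparison accepts, identify $xh^J$ with that anchor. Otherwise make $xh^J$ a new $J$-anchor and store the record with it.
   - Set $d=J$.
3. Make $t$ passes that execute $wh$, and vote at each position of $w$.

A $J$-anchor has the form $x'h^J$, where $x'$ is the state in which its record starts. By (ii), acceptance implies $xh^J=x'h^J$, so the identification is correct. By (i), the states $x'$ belonging to different $J$-anchors are distinct. There are therefore at most $n$ anchors for each $J$, and at most $n(2+\log_2m)$ anchors altogether.

*4.2.1. The* FASTMAP *algorithm.* Each anchor $X$ has one *task*, to find its signature. Each known signature $X$ has $k$ tasks, to find the signature of $Xb$ for each action $b$. We treat the first kind as having $b$ empty.

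For a preset sequence, a task is a single experiment. For an adaptive sequence with $\lambda$ leaves, the robot keeps a node known to lie on the branch of $Xb$, initially the root. It descends from that node to a leaf $p$, always choosing a child with the most leaves, and performs the experiment $(X,bs_p)$. If the outputs along $s_p$ spell $p$, the task is finished. Otherwise their first deviation from $p$ identifies a node on the true branch with at most half as many leaves below it. A task thus takes at most $1+\log_2\lambda$ experiments.

FASTMAP calls LOCATE once and then repeats the following.

1. If the task of the current anchor is unfinished, make its next pass.
2. Otherwise, follow a shortest path of known transitions to a signature with an unfinished task, and make the next pass of that task.
3. If there is no such path, output the reachable signatures and their transitions, and halt.

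At termination the reachable signatures are closed under all actions. By strong connectivity, they are all of $Q$. The output of a state is the first symbol of its signature.

*4.2.2. Required number of steps.*

**Theorem 1.** *FASTMAP runs in polynomial time and learns $M$ with probability at least $1-\delta$. With a preset sequence it takes*

$$\tilde O\left(knmL+\frac{kn\big(n+L\sqrt{m\min\{m,L\}}\big)}{\epsilon^2}\right)$$

*steps, which is $\tilde O(knmL/\epsilon^2)$. With an adaptive sequence having $\lambda$ leaves, it takes $\tilde O(knm\lambda L/\epsilon^2)$ steps.*

**Proof.** For a preset sequence, let $h$ be the padded sequence, so that $a=\ell$.

For an adaptive sequence, let $h$ be the concatenation of $\lceil\lambda\ln(2m^2/\delta)\rceil$ words $s_p$, with the leaves chosen independently and uniformly. Run $h$ from two states. Whenever the runs are in different states, the next leaf is the signature of the first with probability $1/\lambda$, and then (1) separates them. A union bound over pairs shows that $h$ is homing with probability at least $1-\delta/2$. Here $a=\tilde O(\lambda L)$.

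In a run without errors there are $\tilde O(kn)$ experiments. Each has $\tilde O(\epsilon^{-2})$ passes. Each pass, including the travel before it, has at most $n+\ell$ steps outside the executions of $h$. Since $J\le d<4J$ when the passes for $J$ are made, an experiment executes $h$ at most $O(N\log m+t)$ times. The total is

$$\tilde O\big(kn\,((n+\ell)/\epsilon^2+aN+at)\big),$$

and (2) gives both bounds.

It remains to bound the probability of an error. Records are reused, and later experiments depend on them, so we draw the observations in advance. Let $E$ bound the number of experiments, counting the initial call to LOCATE and using $m$ in place of $n$. For each $i\le E$ and each state $x$, independently draw all the records that the $i$th experiment would obtain if its executions of $h$ began at $x$. Until its first error, the actual run can be made to read its records from these tables.

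Only polynomially many comparisons, in $E$ and $m$, can be formed from the tables. Each involves two disjoint sets of observations. With $\eta=\delta/\mathrm{poly}(E,m)$, all of them obey Lemma 1 with probability at least $1-\delta/4$. The at most $E(\ell+1)$ votes use fresh observations, and all are right with probability at least $1-\delta/4$. A run that exceeds the bounds computed with $n=m$ can simply be stopped. □

### 4.3. Learning without reliable localization

For a preset sequence, FASTMAP spends at least $mL$ steps on each transition to be sure where that transition has left the robot. We now share this cost among many transitions. Put

$$D=m+L,\qquad g=\lceil\log_2(8km)\rceil,\qquad K=(2g+1)(2m+\ell).$$

*4.3.1. What we predict.* A *hypothesis* is an automaton with an initial state, on a state set $\{1,\dots,m'\}$ with $m'\le m$, that the given sequence distinguishes. There are at most $m^{km+2}|Y|^m$ hypotheses. One of them is a copy of $M$.

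Given the actions taken so far, each hypothesis predicts an output at every step. Its *weight* is $(1-\epsilon)^e$, where $e$ is the number of observations that have differed from its predictions.

We divide the walk into *moves*. A move is a word chosen before its first observation is read. It is *costly* if the hypotheses that mispredict at least one *true* output during it hold at least $1/5$ of the total weight at its start. The robot cannot in general tell which moves are costly.

**Lemma 2.** *However the moves are chosen, with probability at least $1-\delta/2$ at most $kmt$ of them are costly.*

**Proof.** Consider the ratio of the weight of a hypothesis to that of $M$. It is unchanged at a step where the hypothesis predicts the true output. At any other step, its expected multiplier is at most

$$\left(\tfrac12+\epsilon\right)(1-\epsilon)+\frac{1/2-\epsilon}{1-\epsilon}\le1-\epsilon^2.$$

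Let $Z$ be the sum of these ratios, and let $F$ count the costly moves so far. Whether a move is costly is determined at its start. Therefore $Z(1-\epsilon^2/5)^{-F}$ is a nonnegative supermartingale. Moreover, $Z\ge1$ always. By Ville's maximal inequality, the probability that $F$ ever exceeds $kmt$ is at most

$$m^{km+2}|Y|^m e^{-\epsilon^2kmt/5}\le\delta/2.\qquad\square$$

The *support* of a leaf $p$ after a word $v$ is the fraction of the current weight held by hypotheses under which executing $v$ now leads to signature $p$.

**Lemma 3.** *At any time, the robot can compute one of the following:*

*(a) a move of length at most $K+\ell$ that is certain to be costly;*

*(b) an automaton $G$ with a designated current state and at most $5m/4$ states, all of them leaves, such that for every $|v|\le K$ the state reached by $v$ in $G$ has support at least $4/5$ after $v$.*

**Proof.** Suppose that for some $|v|\le K$ every leaf has support less than $4/5$. Descend from the root to a leaf $p$, always choosing a child with the greatest total support below it. We claim that $vs_p$ is costly.

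If the true signature after $v$ is $p$, this follows from (1). Otherwise the true branch leaves the branch of $p$ at a child whose total support is at most $1/2$. Only hypotheses whose signatures lie below that child can predict the true outputs along $s_p$. This gives (a).

Now suppose that every $|v|\le K$ has a leaf $\sigma(v)$ with support at least $4/5$. Each hypothesis has at most $m$ signatures, so $\sigma$ takes at most $5m/4$ values.

Let $\sigma(v)=\sigma(v')$ with $|v|,|v'|<K$, and let $b$ be an action. Some hypothesis agrees with $\sigma$ on all four words $v,v',vb,v'b$, since each word excludes at most $1/5$ of the weight. In that hypothesis $v$ and $v'$ reach the same state. Hence $\sigma(vb)=\sigma(v'b)$.

The increasing sets $\{\sigma(v):|v|\le i\}$ must coincide for two consecutive values $i,i+1$ with $i\le5m/4<K$. On that set, $\sigma(v)\mapsto\sigma(vb)$ defines the transitions of $G$. Its current state is the value of $\sigma$ on the empty word. By induction, every $|v|\le K$ leads to $\sigma(v)$ in $G$. □

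*4.3.2. Testing loops.* A *loop* of size $r$ is a cyclic list of *pieces* $(p_1,u_1),\dots,(p_r,u_r)$. Each $p_i$ is a leaf, called a *mark*, and each $u_i$ is a word of length at most $2m$. A *lap* executes $s_{p_1}u_1\cdots s_{p_r}u_r$.

The loop is *true* if its marks are states of $M$ and $p_is_{p_i}u_i=p_{i+1}$ for every $i$, with indices read cyclically. Two loops with a common mark can be *spliced* there, by inserting a suitable rotation of the second into the first. This preserves the first mark of the first loop. The result is true exactly when both loops are.

Consider a move that executes one or more pieces. It is *faithful* if the robot's state at the start of each piece is that piece's mark. It is *approved* if, at the start of the move, each mark has support at least $1/2$ after the part of the move that precedes it. The robot knows which moves are approved. By (1),

$$\text{a move that is approved but unfaithful, or faithful but unapproved, is costly.} \tag{3}$$

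A loop is tested at one of the following levels.

**Level 0.** Repeatedly make a move consisting of two laps. The first move may begin with an extra word that leads to the first mark. We will ensure that the first move is approved. Fail as soon as the unapproved moves are as numerous as the approved ones. Pass if $t$ moves are made without failing.

**Level $i\ge1$.** Let $R=t\lceil2^i/r\rceil$, and treat each piece as a move. Execute $2R$ laps, followed by $t$ more. Pass if both of the following hold, and otherwise fail.

- At most a quarter of the moves in the first $2R$ laps are unapproved.
- For each piece $(p,u)$, the votes from the last $t$ laps at the positions of $s_p$ spell $p$.

A test at level $i\ge1$ takes $O(t(2^i+r)D)$ steps. Call one of its votes *faulty* if the last $t$ laps all start in the same state and the vote nevertheless differs from the true output. Call a test at level $i\ge0$ *spoiled* if it contains at least $2^it/2$ costly moves.

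**Lemma 4.** *Suppose no vote is faulty.*

*(a) At least half the moves of a failed test at level 0 are costly.*

*(b) If an unspoiled test passes, its loop is true and the robot ends at the first mark.*

*(c) An unspoiled test at level $i\ge1$ passes if its loop is true and the robot starts at the first mark.*

**Proof.** Consider level 0. A faithful move has two laps, so it witnesses every equation of the loop and ends at the first mark. All later moves are then faithful. The unfaithful moves therefore form a prefix of the test.

At least half the moves in any prefix are approved. In a failed test exactly half of all moves are approved, so at least half the moves after that prefix are unapproved. Statement (a) follows from (3). If the test passes and has no faithful move, at least $t/2$ moves are costly. This proves (b) at level 0.

Now let $i\ge1$, and suppose the test passes. If the last $t$ laps all start in the same state, their votes give the true outputs. By (1), all the marks are right. The lap also returns to its starting state, so the conclusion of (b) holds.

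Otherwise, no two consecutive laps among the first $2R$ are in the same state at the start of the same piece. If they were, they would end in the same state, and every later lap would start there. Since a signature belongs to at most one state, each piece is unfaithful in at least one of any two consecutive laps. Thus at least half of the first $2Rr$ moves are unfaithful, while at most a quarter are unapproved. By (3), at least $Rr/2\ge2^it/2$ moves are costly, and the test is spoiled. This proves (b).

Under the assumptions of (c), all moves are faithful and all votes spell their marks. Failure would require more than $Rr/2$ unapproved moves. These are costly by (3), so the test would be spoiled. □

*4.3.3. The* MERGEMAP *algorithm.* An *arc* is a triple $(p,b,p')$. It is *true* if $p$ is a state of $M$ and $pb=p'$.

The robot keeps a store of loops, initially empty. A stored loop of level $i$ *carries* $2^i$ arcs. The source of each carried arc is a mark of the loop, and if the loop is true then so are its arcs. Splicing loops combines their arcs. The robot repeats the following steps.

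1. Apply Lemma 3. In case (a), make the costly move and return to Step 1. In case (b), choose a strongly connected component $C$ of $G$ that is reachable from the current state and has no outgoing transitions. Call a stored loop *present* if it has a mark in $C$.

2. Choose a set $S$ of stored loops and a target level $j$ by the first applicable rule.
   - **Merge.** If two present loops have the same level $i$, let $S$ consist of these two and put $j=i+1$.
   - **Add.** If some arc $(p,b,p')$ of $C$ is carried by no stored loop, let $S$ be empty and put $j=0$.
   - **Finish.** Otherwise let $S$ consist of all present loops and put $j=g$.

3. Using shortest paths in $C$, construct a loop $w$ whose equations hold in $G$.
   - For Merge and Finish, its marks are one mark in $C$ from each member of $S$.
   - For Add, it is $(p,u),(p,ub),(p',u')$, where $ps_pu=p$ and $p's_{p'}u'=p$ in $G$. This loop carries $(p,b,p')$.

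4. Test $w$ at level 0, beginning with a shortest path in $G$ to its first mark. Then, for $i=1,\dots,j$, remove the members of $S$ of level $i-1$ from the store, splice them into $w$, and test $w$ at level $i$. If any test fails, discard $w$ and return to Step 1.

5. For Merge and Add, store $w$ at level $j$ and return to Step 1. For Finish, output $C$, with the first mark of $w$ as the current state, and halt.

If the loop made by Add is true, its first two equations give $pb=p'$, as required. By induction, a stored loop of level $i$ has size at most $5\cdot2^i-2$.

We show below that stored levels stay below $g$. The members of $S$ in Finish have distinct levels, so the loop of Step 3 always has size at most $g$. The first move of Step 4 therefore has length at most $K$, and it is approved by Lemma 3.

*4.3.4. Required number of steps.*

**Theorem 2.** *Given a preset or adaptive distinguishing sequence of length $L$, with probability at least $1-\delta$ MERGEMAP learns $M$ within*

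$$O\left(\frac{km(m+L)}{\epsilon^2}\,\log(km)\,\log\frac{kmL|Y|}{\delta}\right)$$

*steps.*²

**Proof.** Assume that at most $kmt$ moves are costly and that no vote is faulty. We establish the following bounds by induction over the iterations. Since tests occupy disjoint parts of the walk,

$$\sum_{\text{spoiled tests}}2^{\text{level}}\le2km. \tag{4}$$

Consider a failed test at level $i\ge1$. By Lemma 4(b,c), at least one of the following is spoiled:

- the test itself;
- the immediately preceding test, at level $i-1$;
- the last test passed by one of the level $i-1$ loops just spliced in.

Charge the failure to such a test. No test is charged twice. A failed test can be charged only for its own failure, and the loop produced by a passed test enters at most one next test. Thus

$$\sum_{\text{failed tests of positive level}}2^{\text{level}}\le4km. \tag{5}$$

Next we count successful applications of Add. The arcs in the store are distinct, so at most $kn$ of them are true. Each false one was introduced by a spoiled test at level 0, so by (4) at most $2km$ are false. A failure at level $i\ge1$ discards at most $2^i$ stored arcs, and a failure at level 0 discards none. By (5), at most $4km$ arcs are discarded in all. Hence Add succeeds at most $7km$ times. Since $2^g\ge8km$, every stored loop has level below $g$, as promised.

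Carrying out Step 4 through level $i$ takes $O(2^itD)$ steps for Merge and Add, and $O(g2^itD)$ steps for Finish. We can now account for the whole walk.

- Moves made in Step 1 are costly. So are at least half the moves of failed tests at level 0. Together these are $O(kmt)$ moves, each of length $O(gD)$.
- Iterations that fail at a positive level take $O(gkmtD)$ steps, by (5).
- Successful applications of Add take $O(kmtD)$ steps.
- A successful Merge takes $O(tD)$ steps for each arc whose level it raises. Each of the at most $7km$ added arcs rises fewer than $g$ times, giving $O(gkmtD)$ steps.
- A successful Finish takes $O(g2^gtD)=O(gkmtD)$ steps.

The robot therefore halts within $O(gkmtD)$ steps, which is the stated bound.

By (4), its last test, at level $g$, is not spoiled. So the final loop is true and the robot is at its first mark. When Finish was chosen, every arc of $C$ was carried by a stored loop. That loop was present, because the source of the arc is one of its marks. It was therefore spliced into the final loop, and so every arc of $C$ is true. Thus $C$ is a nonempty set of states of $M$ closed under all actions, and it equals $Q$. The outputs are the first symbols of the signatures.

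Finally we bound the failure probability. Lemma 2 fails with probability at most $\delta/2$. A test with $r$ pieces takes at most $r\ell$ votes and at least $rt$ moves. The accounting above, applied up to the first faulty vote, therefore places that vote among the first $O(gkm\ell)$. Whether the last $t$ laps of a test start in one state is determined before they begin. So each vote is faulty with probability at most $e^{-2\epsilon^2t}$, and the union bound over these votes is at most $\delta/2$. □

### 4.4. Can we do with fewer steps?

The bound of Theorem 2 has a simple reading. There are $km$ transitions, each is sampled about $\epsilon^{-2}$ times, and a sample costs $m$ steps of travel and $L$ steps of identification. All of these costs are necessary.

**Theorem 3.** *Let $k\ge3$, $m\ge16$, $1\le L\le2^{\sqrt m-1}$, and $\epsilon\le1/4$. There are a word $s$ of length $L$ and a set of at most $m$ outputs with the following property. Suppose an algorithm learns, with probability at least $1-\delta$, every environment with at most $m$ states for which $s$ is a preset distinguishing sequence. Then on one such environment its expected number of steps is*

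$$\Omega\left(\frac{km(m+L)}{\epsilon^2}\log\frac1\delta\right).$$

*This holds even if a reset is available.*

**Proof.** Name three of the actions $0$, $1$, and ${\uparrow}$. Put $m'=\lfloor m/2\rfloor$ and $d=\max\{0,\lfloor\log_2L\rfloor-3\}$.

Each environment has a corridor $c_1,\dots,c_{m'}$, and starts at $c_1$. Action $0$ advances cyclically along the corridor. The other $(k-1)m'$ corridor transitions are called *doors*.

For a door $e$ and a string $z\in\{0,1\}^d$, the automaton $M_{e,z}$ has further states $(i,j)$, with $0\le i\le d$ and $-1\le j\le i$. One should picture a binary tree, where $i$ is the depth and $j$ is the length of agreement with $z$. The transitions are as follows.

1. Door $e$ leads to $(0,0)$, and every other door leads to $(0,-1)$.
2. For $i<d$, an action $b\in\{0,1\}$ leads from $(i,j)$ to $(i+1,i+1)$ if $j=i$ and $b=z_{i+1}$, and to $(i+1,j)$ otherwise.
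3. For $i>0$, action ${\uparrow}$ leads from $(i,j)$ to $(i-1,\min\{j,i-1\})$. For $i=0$ it leads to $c_1$.
4. All remaining transitions are self-loops.

Each corridor state and each depth $i<d$ has its own output, observed without error. At depth $d$, the state $(d,d)$ outputs *red* and all others output *blue*. The two colors are interchanged with probability $1/2-\epsilon$.

Let $M_0$ be the corresponding automaton in which every door leads to $(0,-1)$ and the states with $j\ge0$ are omitted. All these automata are strongly connected. They have at most $m$ states, since $(d+1)(d+4)/2\le m/2$.

Let $E_0$ be empty and let $E_i=0E_{i-1}{\uparrow}\,1E_{i-1}{\uparrow}$. This word tours a subtree of height $i$ and returns to its starting state. The word

$$0^d({\uparrow}E_1)({\uparrow}E_2)\cdots({\uparrow}E_d)$$

has length $8\cdot2^d-8-2d\le L$. Extend it arbitrarily to a word $s$ of length $L$.

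To see that $s$ is distinguishing, we need only consider two states of equal depth. The prefix $0^d$ takes them to distinct states of depth $d$. From $(d,j)$, red is then the current output if $j=d$. It first appears during ${\uparrow}E_{d-j}$ if $0\le j<d$, and it does not appear during the displayed word if $j=-1$. Thus $s$ distinguishes every automaton in the family.

Run the algorithm on $M_0$, and let $T$ be its number of steps. We may assume that $\mathbb ET$ is finite. Let $T_{e,z}$ count the observations at which the same actions would have put $M_{e,z}$ in state $(d,d)$. Only these observations have different distributions in the two environments. Each contributes relative entropy

$$2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2.$$

The algorithm outputs $M_0$ with probability at least $1-\delta$ in one environment and at most $\delta$ in the other. The chain rule and the data-processing inequality give

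$$16\epsilon^2\,\mathbb ET_{e,z}\ge(1-2\delta)\ln\frac{1-\delta}{\delta}=\Omega\left(\log\frac1\delta\right). \tag{6}$$

An observation counts for at most one pair $(e,z)$, because the actions determine the last door used and the current node of the binary tree. Hence $\sum_{e,z}T_{e,z}\le T$. There are $(k-1)m'2^d=\Omega(kmL)$ pairs, so $\mathbb ET=\Omega(kmL\epsilon^{-2}\log(1/\delta))$.

For the other term, use $d=0$ and let every action lead from $(0,-1)$ and $(0,0)$ to $c_1$. All states now have distinct outputs, so the same $s$ is distinguishing. Consider only the $\Omega(km)$ doors in the second half of the corridor. Each observation counted in (6) now requires a separate walk of at least $m'/2$ steps from $c_1$. Summing (6) gives $\mathbb ET=\Omega(km^2\epsilon^{-2}\log(1/\delta))$.

A reset to $c_1$ affects neither argument. The larger of the two bounds proves the theorem. □

## 5. Related work

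The closest work is that of Dean et al. (1995). The model is theirs, as is the observation that repeating a word in a deterministic environment eventually produces repeated samples. We know of no earlier improvement on their bound for this problem. Basye, Dean, and Kaelbling (1995) treat several related identification problems with errors in perception and action.

Rivest and Schapire (1993) use homing sequences in place of resets and advance several suspended computations as the opportunity arises. FASTMAP borrows both ideas. Ron and Rubinfeld (1997) combine homing with repetition to learn from noisy outputs without being given a sequence. Their bound is polynomial in the cover time. That quantity can be exponential even when all outputs are distinct, as it is for the corridor of Section 4.4.

Jin et al. (2020) and Uehara et al. (2022) study deterministic transitions with stochastic observations, but every episode in their models begins with a reset. Groz, Bremond, and Simao (2019) use adaptive sequences to infer machines without a reset when observations are exact.

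Several of our tools are standard.

- The statistic of Lemma 1 is a split-sample form of those used for testing closeness of distributions and equality of means (Batu et al., 2013; Chen & Qin, 2010).
- The weights of Section 4.3 are those of Littlestone and Warmuth (1994).
- Checking a transition between executions of a distinguishing sequence goes back to Hennie (1964).
- Charging discarded work to a bounded supply of errors is familiar from interactive coding (Schulman, 1992).
- Inequality (6) is the usual change-of-measure argument (see Kaufmann, Cappé, & Garivier, 2016).

## 6. Conclusions

In the range covered by Theorem 3, learning an automaton from noisy outputs with a given distinguishing sequence takes $km(m+L)/\epsilon^2$ steps, up to logarithmic factors. The absence of a reset costs no more than those factors, and neither does the use of an adaptive sequence.

We have not attained this bound in polynomial time for every $L$. For preset sequences, FASTMAP is within a factor $\tilde O(\min\{m,L\})$ of it. FASTMAP is nearly optimal when $L$ is polylogarithmic, and also when $L\le\min\{m^{1/3},\epsilon^{-2}\}$. MERGEMAP needs exponential computation only to evaluate supports and to apply Lemma 3. Whether an efficient predictor can take their place remains open.

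## Notes

1. The last bound displayed in Section 4.2.2 of Dean et al. contains $L^2$. The step count that precedes it yields the factor $L$, and we compare with this smaller value. They use the letter $k$ for the number of outputs.
2. The proof of Theorem 2 does not need independent observations. It suffices that each be correct with probability at least $1/2+\epsilon$ given the entire past, with Azuma's inequality replacing Hoeffding's.
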